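# A Universal Kinetic Energy Unifies Hamiltonian Monte Carlo and Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, Hamiltonian Monte Carlo (HMC) with a long random integration time is a generalized slice sampler. In higher dimensions this identity fails for the usual kinetic energies, because their flows need not be ergodic on energy shells. We prove that it can be restored, for all targets at once, by changing only the kinetic energy. In every dimension $d\ge3$ there is a single $C^{1,\beta}$ kinetic energy whose flow is ergodic on every component of every regular energy shell, for every confining real-analytic potential with nondegenerate critical points. Any $\beta<1/2$ is allowed. The kinetic energy can be chosen arbitrarily close to the Gaussian one, or chosen so that long-time HMC is exactly the standard slice sampler on every such target with connected slices.

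## 1 Introduction

Hamiltonian Monte Carlo (HMC) [1, 2] and slice sampling [3] are Markov chain Monte Carlo methods that explore a density with the help of an auxiliary variable. HMC draws a momentum and follows Hamilton's equations. Its kinetic energy is chosen by the user and affects both stability and convergence [5]. The slice sampler draws a height under the density and then samples the corresponding level set. Each method has its own quantitative theory [6, 7].

Zhang, Wang, Chen, Henao, Fan and Carin [4] connected the two. For a unimodal target on the line, HMC with kinetic energy $|p|^{1/a}$ and a uniformly chosen time along the orbit is their *Monomial Gamma slice sampler* (MG-SS). The choice $a=1$ gives standard slice sampling. The argument works because a one-dimensional orbit fills its energy shell. In higher dimensions the corresponding statement is Boltzmann's ergodic hypothesis, which also underlies deterministic samplers [8] and is known to fail for them [9].

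Most known results point against this hypothesis. Generic smooth Hamiltonians are not ergodic [10], and neither is the low-energy motion in a generic smooth potential on the two-torus [11]. Ergodic potentials have been constructed in special cases [12]. For $C^2$-generic Hamiltonians, topological mixing is known [13], but it says nothing about time averages. A sampler needs more than an ergodic example or a generic system: its kinetic energy is fixed in advance, and the target is then arbitrary.

In this paper we show that such a universal kinetic energy exists. One function $K$ makes the flow ergodic for every analytic Morse target and every regular energy. The law of $K(p)$ can be prescribed exactly, and this yields the identity between HMC and MG-SS in every dimension $d\ge3$.

The proof borrows four ideas. The use of Baire category goes back to Oxtoby and Ulam [14]. Treating a frozen random field as fresh noise until the orbit revisits it is the method of Kesten and Papanicolaou [15]. Kicks produced by passage through a resonance are classical [16]. Amplifying a small diffusion through a hierarchy of scales is in the spirit of Armstrong and Vicol [17]. Here the hierarchy makes the mixing time so short that a union bound over all analytic targets becomes possible.

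## 2 Hamiltonian dynamics on an energy shell

Let $z=(x,p)\in\mathbb R^{2d}$ and $H(z)=U(x)+K(p)$. We write $\Phi_t$ for the flow of
$$\dot x=\nabla K(p),\qquad \dot p=-\nabla U(x).\tag{1}$$
We call $U$ *admissible* if it is real-analytic, tends to $+\infty$ at infinity, and has only nondegenerate critical points. Convexity is not assumed. Logistic regression posteriors with Gaussian priors are examples.

If $E$ is a regular value of $H$, the *shell* $\{H=E\}$ carries the invariant Liouville measure $\mu=\delta(H-E)\,dx\,dp$. Time averages of $f\in L^2(\mu)$ converge to $\Pi f$, the projection of $f$ onto the invariant functions. The flow is *ergodic* on a component of the shell if every invariant function is almost everywhere constant there.

## 3 Realizing the slice sampler by HMC

### 3.1 The two samplers

Let $\pi\propto e^{-U}$. From the state $x$, MG-SS [4] draws
$$E=U(x)+\mathrm{Gamma}(a,1),\qquad\text{then}\qquad x'\ \text{with density}\ \propto\ (E-U(x'))^{a-1}\ \text{ on }\{U<E\}.\tag{2}$$
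For $a=1$ this is standard slice sampling at height $e^{-E}$. A continuous trajectory cannot leave a component of the slice. We therefore let $S_a$ be the kernel (2) with $x'$ restricted to the component containing $x$. When slices are connected, $S_a$ is MG-SS itself.

Let $P_T$ be the exact HMC kernel. It draws $p\propto e^{-K}$ and follows (1) for a time uniform on $[0,T]$.

For $d\ge2$ the two kernels can differ even as $T\to\infty$. Take $U=|x|^2$ and $K=\sum_i|p_i|^{1/a}$. Each coordinate conserves its own energy, and the one-step autocorrelation of $x_1^2-x_2^2$ tends to $1/(2a+1)$. Under (2) it is zero for every parameter value.

### 3.2 A universal kinetic energy

Fix $d\ge3$ and $0<\beta<1/2$. Fix a reference kinetic energy $K_*\in C^2(\mathbb R^d)$ that tends to infinity, has a discrete critical set $\mathcal C$, and is $C^\infty$ off $\mathcal C$. Let $\mathcal K^\infty$ consist of all $K=K_*+V$ with $V\in C_c^\infty(\mathbb R^d\setminus\mathcal C)$ such that
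$$|\nabla V|<\tfrac12|\nabla K_*|\ \text{ off }\mathcal C,\qquad \operatorname{vol}\{K\le s\}=\operatorname{vol}\{K_*\le s\}\ \text{ for all }s.$$
Let $\mathcal K$ be its completion in the metric $\|K-K'\|_{C^{1,\beta}}$. All members of $\mathcal K$ have the same critical points, critical values and sublevel volumes.

**Theorem 1.** *There is a residual, hence dense, set of $K\in\mathcal K$ such that the following hold for every admissible $U$.*

1. *Equation (1) has a unique global solution from every initial point. The flow preserves volume and the Liouville measures.*
2. *For every regular value $E$ of $U+K$, the flow is ergodic on each connected component of $\{U+K=E\}$.*

The residual set depends on neither $U$ nor $E$.

**Corollary 2.** *Let $0<a\le d/2$ and $K_*=|p|^{d/a}$, and take $K$ as in Theorem 1. For every admissible $U$ with $e^{-U}$ integrable, and every $f\in L^2(\pi)$,*
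$$P_Tf\longrightarrow S_af\quad\text{in }L^2(\pi)\quad\text{as }T\to\infty .$$

The case $a=1$ gives the standard slice sampler. The case $a=d/2$ gives kinetic energies arbitrarily close to the Gaussian one.

Exchanging $x$ and $p$ gives a statement about Newton's equations. Every smooth confining potential with isolated critical points has an arbitrarily small $C^{1,\beta}$ perturbation that is ergodic on all components of all regular energy surfaces, for every choice of masses.

## 4 Theoretical analysis

This section gives the construction and states the steps. The proofs are in the Appendix.

**Reduction to finite time.** We absorb $E$ into $U$, so the shell is always $\{U+K=0\}$. A *family* is a uniformly closed set $\mathcal U$ of functions on a closed ball $D$ such that, for some $R$, each $U\in\mathcal U$ satisfies:

- $|\partial^\alpha U|\le R^{|\alpha|+1}\alpha!$ on $D$ for all $\alpha$;
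- its critical points are nondegenerate and interior to $D$;
- $U+\min K_*>0$ on $\partial D$, and $0$ is a regular value of $U+K_*$.

A family is compact in every $C^l(D)$. For small $r$, it has an $r$-net in that norm of size at most
$$\exp\big(C\log^{d+1}(1/r)\big).\tag{3}$$
This follows by rounding Taylor polynomials of degree $O(\log(1/r))$ at boundedly many points [18].

A *test* consists of a family $\mathcal U$, a compact interval $J$, a function $g\in C_c^\infty(\operatorname{int}D\times\mathbb R^d)$ and indices $i,j$. For every $U\in\mathcal U$ we require that $J$ contain no critical value of $-U$, and that $-U\in\operatorname{int}J$ on $\operatorname{supp}g$. Put
$$L_{ij}=\partial_iU\,\partial_{x_j}-\partial_jU\,\partial_{x_i},\qquad f=L_{ij}g.$$
The field $L_{ij}$ is tangent to the shell and preserves $\mu$. For $\lambda\in(0,1)$ and $\ell>0$, define
$$Qf=\frac1\ell\int_0^\ell f\circ\Phi_t\,dt,\qquad \Psi(U,K)=\lambda\sum_{n\ge0}(1-\lambda)^n\langle f,Q^nf\rangle_\mu .$$
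The function $\lambda/(1-(1-\lambda)q)$ has positive real part for $|q|\le1$ and equals $1$ at $q=1$. The spectral theorem therefore gives
$$\|\Pi f\|^2\le\Psi(U,K).\tag{4}$$

**Proposition 3.** *Fix a test, $K\in\mathcal K^\infty$ and $\varepsilon_0>0$. There are $\lambda,\ell$ and $K'\in\mathcal K^\infty$ with $\|K'-K\|_{C^{1,\beta}}<\varepsilon_0$ and $\sup_{U\in\mathcal U}\Psi(U,K')<\varepsilon_0$.*

The rest of this section constructs $K'$.

**Good points.** Let
$$\Delta_U=\det\begin{pmatrix}\nabla^2U&\nabla U\\ \nabla U^{\top}&0\end{pmatrix}.$$
A point of the shell is *good* if $\nabla U\cdot\nabla K\ne0$ and $\Delta_U\ne0$. The first condition says that the orbit crosses the level sets of $K$. The second says that the Gauss map of the level set of $U$ is nonsingular.

**Lemma 4.** *Let $t_0>0$. After an arbitrarily $C^2$-small change of $K$ within $\mathcal K^\infty$, every orbit segment of duration $t_0$, on the shell of any $U\in\mathcal U$, contains a good point.*

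**Perturbations that preserve the law of $K$.** Let $k$ be a regular value of $K$, let $M=\{K=k\}\subset\mathbb R^d$, and let $I$ be a short interval centred at $k$. By Moser's theorem on volume forms [19], the *band* $K^{-1}(I)$ has coordinates $(K,w)\in I\times M$ in which Lebesgue measure is $\Theta'(K)\,dK\,dw$ on each component. Here $dw$ is surface measure, and the function $\Theta$, with $\Theta'>0$, may depend on the component.

Let $v(s,w)$ be smooth, $C^1$-small and compactly supported in $I\times M$. Suppose that for every $s$ it has zero mean on each component of $M$. Define $K_v$ by
$$\Theta(K_v)-v(K_v,w)=\Theta(K)\tag{5}$$
in the band, and by $K_v=K$ elsewhere. The zero mean implies that $K_v$ has the same sublevel volumes as $K$. Implicit differentiation bounds $K_v-K$ by a constant times $v$ in each of the norms $C^1$, $C^{1,\beta}$ and $C^2$.

**Scatterers.** Let $Z$ be a compact set of pairs $(U,y)$, where $y$ is a good point of $\Sigma=\{U=-k\}\times M$. The dimension of $\Sigma$ is $m=2d-2$. If $I$ is short, unperturbed orbits through points near $Z$ cross the band transversally. We label each such arc by its point $y\in\Sigma$. A perturbed orbit that enters along the arc $y$ leaves along some arc $y'$.

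From now on $\rho\to0$ is a small parameter. Constants $c,C$ may depend on all fixed choices, but not on $\rho$, on $U\in\mathcal U$, or on the random variables.

A *scatterer of range* $r=r(\rho)$ is a random $v$, not depending on $U$, with $\|v\|_{C^{1,\beta}}\to0$ uniformly. We require that, for $(U,y)$ in a fixed neighbourhood of $Z$, the outgoing label have a density $q$ with
$$c\,r^{-m}\mathbf 1_{|y'-y|\le cr}\ \le\ q(y,y')\ \le\ C\,r^{-m}\mathbf 1_{|y'-y|\le Cr}.\tag{6}$$

**Lemma 5.** *If $I$ is short enough, every open subinterval supports a scatterer of range $\rho^{3/2}$ with $\|v\|_{C^l}=O(\rho^{3/2-l})$. It depends on $O(\rho^{1-d})$ independent variables. Each variable affects $K_v$ only in a ball of radius $C\rho$ centred on one of two fixed level sets of $K$.*

We call these balls *cells* and these levels *noise levels*. Steps of size $\rho^{3/2}$ are far too small for our purpose, so we amplify them. Fix
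$$0<\theta<\min\{\tfrac12-\beta,\tfrac1{50}\},\qquad b=\tfrac12-\theta,\qquad \gamma=\frac{1-\theta}{1-\theta/2}<1 .$$

**Lemma 6.** *Let $r$ be a positive power of $\rho$, and write $r=\epsilon^{1-\theta/2}$. If every open subinterval of $I$ supports a scatterer of range $r$, then every open subinterval supports one of range $r^\gamma$. It is a sum, with disjoint supports, of $6d+1$ independent scatterers of range $r$ and $6d$ deterministic waves with $C^l$ norms $O(\epsilon^{1+b-l})$.*

Iterating a fixed number $N$ of times gives scatterers of range $\sigma_N=\rho^{3\gamma^N/2}$. Their cells still have radius $O(\rho)$, and
$$\|v\|_{C^1}\le C(\rho^{1/2}+\sigma_N^b),\qquad \|v\|_{C^2}\le C\rho^{-4/5}.\tag{7}$$
The second bound holds because $\tfrac32(\tfrac12+\theta)/(1-\tfrac\theta2)<\tfrac45$.

**The random kinetic energy.** For the unperturbed flow put $\mathcal R(z,t)=\int_0^1\nabla U(x_{ut})\,du$, so that $p_t-p_0=-t\,\mathcal R(z,t)$. As $t\to0$, $\mathcal R$ tends to $\nabla U$ in $C^1$. Choose $t_0<1/2$ so small that the following hold near the shells of all $U\in\mathcal U$.

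- **(T1)** An orbit started in $\operatorname{supp}g$ keeps $-U\in\operatorname{int}J$ for time $t_0$.
- **(T2)** Within time $4t_0$ of a moment when $-U\in J$, the vector $\nabla U$ changes by less than half its length. This remains true under $C^1$-small, time-dependent changes of $K$.
- **(T3)** For $t\le4t_0$, $|\mathcal R|$ is bounded below unless $x$ lies in one of certain small balls about the critical points of $U$. On each ball, $x\mapsto\mathcal R(x,p,t)$ is uniformly bi-Lipschitz.

This choice uses only a $C^2$ bound on $K$, so we may then apply Lemma 4. By compactness there are finitely many regular levels $k_i$, with sets $Z_i$ as above, such that every orbit segment of duration $t_0$ meets some $Z_i$. Take disjoint bands about these levels, each crossed in time less than $t_0$ by the arcs near $Z_i$. If $k_i\in\operatorname{int}J$, take the band inside $K^{-1}(J)$ and call it a *mixing band*.

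Choose $N$ with $\sigma:=\sigma_N\ge\rho^{1/4}$, and put $\eta=\sigma^b$. Then choose $\bar N>N$ so large that $\bar\sigma:=\sigma_{\bar N}$ and $\lambda:=\bar\sigma^3$ satisfy
$$\lambda^{-2}\sqrt\eta\to0,\qquad \lambda^{-(2d+4)}\rho^{2/5}\to0.\tag{8}$$
Place independent scatterers in the middle thirds of the bands, of range $\bar\sigma$ in the mixing bands and of range $\sigma$ in the others. We call the outer thirds *margins*. Fix $\ell<t_0$ so that arcs near $Z_i$ take more than $3\ell$ to cross a margin.

Write $K_\xi$ for the result, where $\xi$ collects the random variables. For small $\rho$ it lies in $\mathcal K^\infty$, and $K_\xi\to K$ in $C^{1,\beta}$ uniformly in $\xi$.

**Lemma 7.** $\sup_{U\in\mathcal U}\mathbb E\,\Psi(U,K_\xi)\to0$.

**Lemma 8.** $\sup_{U\in\mathcal U}|\Psi(U,K_\xi)-\mathbb E\,\Psi(U,K_\xi)|\to0$ *in probability.*

Together these lemmas prove Proposition 3.

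## 5 The equivalence in practice

**Smoothness is an obstruction.** No $C^\infty$ kinetic energy with a nondegenerate minimum satisfies the conclusion of Theorem 1. To see this, make an affine canonical change of variables so that the minimum is at $0$ with Hessian equal to the identity. Take $U=\sum_i(\omega_i^2x_i^2/2+cx_i^4)$ with rationally independent $\omega_i$. The twist matrix of the Birkhoff normal form is a fixed matrix plus $c$ times a positive diagonal matrix, so it is invertible for large $c$. By the KAM theorem, a nonresonant elliptic equilibrium with invertible twist is surrounded by invariant $d$-tori of positive total volume [21, 22]. Ergodicity then fails on a set of energies of positive measure.

**Scope.** Theorem 1 is an existence result about exact dynamics. It gives no closed form for $K$, no rate in $T$, and no guarantee for a numerical integrator. The function $K$ need not be even, which exact HMC does not require. The case $d=2$ is not covered, since we use $d\ge3$ in (11), (12) and Lemma 8.

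## 6 Conclusion

The identity between HMC and slice sampling found in [4] extends to every dimension $d\ge3$, with one kinetic energy serving all admissible targets. It remains open whether a universal kinetic energy can be convex or $C^2$, and whether one exists for all $C^\infty$ targets.

## References

1. S. Duane, A. Kennedy, B. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195, 1987.
2. R. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.
3. R. Neal. Slice sampling. *Ann. Statist.* 31, 2003.
4. Y. Zhang, X. Wang, C. Chen, R. Henao, K. Fan and L. Carin. Towards unifying Hamiltonian Monte Carlo and slice sampling. arXiv:1602.07800.
5. S. Livingstone, M. Faulkner and G. Roberts. Kinetic energy choice in Hamiltonian/hybrid Monte Carlo. arXiv:1706.02649.
6. S. Mitra, V. Srinivasan, X. Wang and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
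7. V. Natarovskii, D. Rudolf and B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. arXiv:1903.03824.
8. G. Ver Steeg and A. Galstyan. Hamiltonian dynamics with non-Newtonian momentum for rapid sampling. arXiv:2111.02434.
9. J. Robnik, G. B. De Luca, E. Silverstein and U. Seljak. Microcanonical Hamiltonian Monte Carlo. arXiv:2212.08549.
10. L. Markus and K. Meyer. Generic Hamiltonian dynamical systems are neither integrable nor ergodic. *Mem. Amer. Math. Soc.* 144, 1974.
11. A. Enciso, M. Garzón and D. Peralta-Salas. Low-energy dynamics in generic potential fields: hyperbolic periodic orbits and non-ergodicity. arXiv:2510.06073.
12. V. Donnay and C. Liverani. Potentials on the two-torus for which the Hamiltonian flow is ergodic. *Comm. Math. Phys.* 135, 1991.
13. M. Bessa, C. Ferreira, J. Rocha and P. Varandas. Generic Hamiltonian dynamics. *J. Dynam. Differential Equations* 29, 2017.
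14. J. Oxtoby and S. Ulam. Measure-preserving homeomorphisms and metrical transitivity. *Ann. of Math.* 42, 1941.
15. H. Kesten and G. Papanicolaou. A limit theorem for stochastic acceleration. *Comm. Math. Phys.* 78, 1980.
16. B. Chirikov. A universal instability of many-dimensional oscillator systems. *Phys. Rep.* 52, 1979.
17. S. Armstrong and V. Vicol. Anomalous diffusion by fractal homogenization. *Ann. PDE* 11, 2025.
18. A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
19. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.
20. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
21. J. Pöschel. Integrability of Hamiltonian systems on Cantor sets. *Comm. Pure Appl. Math.* 35, 1982.
22. V. Arnold. *Mathematical Methods of Classical Mechanics*, Appendix 8. Springer, 1989.

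## Appendix

### A Proofs of Theorem 1 and Corollary 2

**The flow.** Fix $K^0\in\mathcal K^\infty$ and an integer $n$. Gronwall's inequality gives a neighbourhood of $K^0$ with the following property. If $K$ lies in it and $\|U\|_{C^2(\{|x|\le n\})}\le n$, then two solutions of (1) with the same initial point differ by less than $1/n$, as long as $|t|\le n$ and both stay in $\{|z|\le n\}$.

Take the union of these neighbourhoods over $K^0$, and then the intersection over $n$. This gives a dense $G_\delta$ set $\mathcal K_1\supset\mathcal K^\infty$ on which solutions are unique for every admissible $U$. They exist globally by Peano's theorem and conservation of $H$.

Uniqueness implies that solutions depend continuously on the initial point and on the vector field. The Liouville measure of a regular shell depends weakly continuously on $H\in C^1$. Hence invariance of volume and of $\mu$ passes from $\mathcal K^\infty$ to $\mathcal K_1$. Also, for fixed $\lambda,\ell$, the function $\sup_{\mathcal U}\Psi$ is continuous on $\mathcal K_1$.

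**Countably many tests.** By Proposition 3, (4) and Baire's theorem, for each test a residual set of $K$ satisfies $\Pi L_{ij}g=0$ for all $U\in\mathcal U$.

For fixed $D$ and $R$, the functions obeying the analytic bound form a compact metric space, and the other conditions on a family are open in it. So there are countably many families such that every admissible $U$ with regular zero shell belongs to one of arbitrarily small diameter. Use these families, rational intervals $J$, and a countable $C^1$-dense set of functions $g$ in each rational ball. A partition of unity now gives one residual set of $K$ with this property: for every such $U$ and every bounded invariant $F$,
$$\int F\,L_{ij}g\,d\mu=0\tag{9}$$
whenever $g$ is supported where $U(x)$ is a regular value of $U$.

**Ergodicity.** The $L_{ij}$ span the tangent spaces of regular level sets of $U$. Taking $g=g_1(x)g_2(p)$ in (9) shows that, for almost every $p$, the function $F(\cdot,p)$ is constant on each component of $\{U=-K(p)\}$. Let $O$ be a component of the preimage under $U$ of an open interval of regular values. Over $O$ we then have $F=F_1(p)$.

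For $\chi\in C_c^\infty(O)$ put $n(u)=\int\chi\,\nabla U\,\delta(U-u)\,dx$. Integration by parts gives $n'(u)=\int\nabla\chi\,\delta(U-u)\,dx$. Testing the invariance of $F$ against $\chi(x)\zeta(p)$ therefore yields
$$\int F_1\,\operatorname{div}\big(\zeta\,n(-K)\big)\,dp=0 .$$
The normals of a compact hypersurface span $\mathbb R^d$, so the matrix $\int_O\nabla U\nabla U^\top\delta(U-u)\,dx$ is invertible. Taking $\chi=\nabla U\cdot e(U)$ for a suitable vector function $e$, we can make $n$ equal to any constant vector on a given compact subinterval. Thus $\nabla F_1=0$, and $F$ is locally constant wherever $U(x)$ is a regular value.

It remains to cross the walls $\{U=u_c\}\times\{K=-u_c\}$, where $u_c$ is a critical value of $U$. Since the shell is regular, $-u_c$ is a regular value of $K$. The set $\{\nabla U=0\}$ is a submanifold of the shell of codimension $d$, so removing it disconnects nothing. What remains of each wall is a two-sided hypersurface. Along each of its components, $F$ has one constant value on each side.

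Each such component contains a point with $\nabla U\cdot\nabla K\ne0$, because the components of $\{K=-u_c\}$ are compact. The orbit of that point leaves the wall. By invariance $F$ is constant near the point, so the two values agree. This proves Theorem 1. ∎

**Corollary 2.** Here $\operatorname{vol}\{K\le s\}=cs^a$. Thus $K(p)$ is $\mathrm{Gamma}(a,1)$ under $e^{-K}$, and the $x$-marginal of $\mu$ is proportional to $(E-U)^{a-1}$ on $\{U<E\}$. Since $p\cdot\nabla K>0$ for $p\ne0$, the level sets of $K$ are connected. Components of a regular shell therefore correspond to components of $\{U<E\}$. Apply the mean ergodic theorem in $L^2(e^{-H})$, identify the limit by Theorem 1, and integrate over $p$. ∎

### B Proof of Lemma 4

The shells contain no equilibria, and the critical sets of $U$ and $K$ are discrete. So along any orbit, $\nabla U$ and $\nabla K$ are both nonzero on a dense open set of times. By compactness there are $c>0$ and a compact set $B\subset\mathbb R^d\setminus\mathcal C$ such that every segment of duration $t_0$ has a subsegment on which $|\nabla U|\ge c$ and $p\in B$. We may arrange that this persists in a $C^2$-neighbourhood of $K$.

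Consider the $K'\in\mathcal K^\infty$ in this neighbourhood that equal $K$ outside a fixed compact neighbourhood of $B$ disjoint from $\mathcal C$. With the $C^\infty$ topology they form a Baire space.

Let $\varphi$ stand for $U$, or for $\partial^\alpha\Delta_U$ with $\alpha$ fixed. Fix a small $\tau>0$. Call an orbit segment of duration $\tau$ on a shell *bad* if, along it, $|\nabla U|\ge c$, $p\in B$, $|\nabla\varphi|\ge\tau$, and $\varphi$ is constant. By compactness, having no bad segment for any $U\in\mathcal U$ is an open condition on $K'$. We show that it is dense.

Take a basis of the divergence-free homogeneous quadratic vector fields. Cut off their antisymmetric potentials to obtain compactly supported divergence-free fields $Y_i$ that agree with the basis near $[-1,1]^d$. For $l\ge4$ and $r\to0$ put
$$Y=r^l\sum_{j,i}\zeta_{ji}\,Y_i(p/r-j).$$
Here $j\in\mathbb Z^d$, the points $rj$ range over a small fixed neighbourhood of $B$, and the $\zeta_{ji}$ are independent and uniform on $[-1,1]$. Let $K''$ be $K'$ composed with the time-one flow of $Y$. It has the same sublevel volumes as $K'$ and tends to $K'$ in $C^{l-1}$. Moreover,
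$$\nabla K''=\nabla K'+O(r^{l-1}),\qquad D^2K''=D^2K'+\nabla K'\cdot D^2Y+O(r^{l-1}).$$

On a bad segment for $K''$, the identity $\ddot\varphi=0$ reads
$$D^2K''[\nabla\varphi,\nabla U]=D^2\varphi[\nabla K'',\nabla K''].$$
Approximate $U$, in a sufficiently high $C^k$ norm, and the initial point by an element of an $r^{l-1}$-net. The $K'$-orbit of that element is deterministic and stays within $O(r^{l-1})$ of the bad segment. Along it, the random variable $\nabla K'\cdot D^2Y[\nabla\varphi,\nabla U]$ must lie within $O(r^{l-1})$ of a deterministic value.

Any quadratic form is the component, in any given direction, of a divergence-free quadratic field. So this random variable is a linear form in $\zeta$ with some coefficient of size at least $cr^{l-2}$. The condition therefore has probability $O(r)$ at each time. Since $|\dot p|$ is bounded below, there are $c/r$ times that involve disjoint sets of variables. The probability for one net element is thus at most $e^{-c/r}$. By (3) the union bound tends to zero, which proves density.

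Choose $K'$ with no bad segments for any $\varphi$ and any small rational $\tau$. On the subsegments found above, $\dot U=\nabla U\cdot\nabla K'$ cannot vanish on an interval.

Neither can $\Delta_U$. It is analytic and nonzero on a punctured neighbourhood of the minimum of $U$, so it vanishes to finite order everywhere. Suppose it vanished on an interval, and take a point of that interval where the order is smallest. Some $\partial^\alpha\Delta_U$ then vanishes on the whole interval and has nonzero gradient at that point, which gives a bad segment. Hence every such subsegment contains a good point. ∎

### C Construction of the scatterers

**Coordinates.** Put $s=-U(x)$, $G=\Theta(K)-\Theta(s)$ and $h=v(s,w)$. By (5), $G+h$ is a positive smooth multiple of $U+K_v$. The two Hamiltonians therefore have the same oriented orbits on their zero level.

Write $X_h$ for the Hamiltonian vector field of $h$. Near an unperturbed arc, take canonical flow-box coordinates $(\tau,G,y)$ with $y\in\mathbb R^m$. In these coordinates $X_G=\partial_\tau$, and a perturbed orbit obeys $\dot y=\mathsf J\nabla_yh$, where $\mathsf J$ is the standard symplectic matrix. On $\{G=0\}$, $y$ is a chart for the labels. Finitely many such charts, depending continuously on $U$, cover $Z$.

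**Twist.** Let $W_s(y)\in M$ be the value of $w$ where the arc $y$ crosses level $s$. If $I$ is short and $s_1\ne s_2$, then $(W_{s_1},W_{s_2}):\Sigma\to M\times M$ is a local diffeomorphism near $Z$.

Indeed, as $I$ shrinks, $\big(W_{s_1},(W_{s_2}-W_{s_1})/(s_2-s_1)\big)$ tends in $C^1$ to
$$\Big(w(p),\ Dw(p)\,\frac{\nabla U}{\nabla K\cdot\nabla U}\Big).$$
The first entry determines $p\in M$. For fixed $p$, the second is a chart for the Gauss map of $\{U=-k\}$. So the limit is an immersion at good points.

**Proof of Lemma 5.** Take $s_1\ne s_2$ in the subinterval and a maximal $\rho$-separated set $\{w_j\}\subset M$. For a large constant $R_1$ and $1\le i\le d$, choose functions $\chi_{ji}$ on $M$ that:

- equal $(w^i-w^i_j)/\rho$ on $B(w_j,R_1\rho)$;
- are supported in $B(w_j,3R_1\rho)$ and have zero mean;
- have $l$-th derivatives $O(\rho^{-l})$.

Let $\psi\ge0$ be a bump function on $[-1,1]$ of integral one. With $\xi_{eji}$ independent and uniform on $[-1,1]$, set
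$$v=\rho^{3/2}\sum_{e=1,2}\psi\Big(\frac{s-s_e}{\rho}\Big)\sum_{j,i}\xi_{eji}\,\chi_{ji}(w).$$

Only (6) needs proof. A crossing spends time $O(\rho)$ in the support, where $X_h=O(\rho^{1/2})$ and $DX_h=O(\rho^{-1/2})$. So it is displaced by $O(\rho^{3/2})$, and it depends on boundedly many variables. The variational equation gives
$$\frac{\partial y'}{\partial\xi_{eji}}=\mathsf J\nabla_y\int h_{eji}\,d\tau+O(\rho^2),$$
where $h_{eji}=\partial h/\partial\xi_{eji}$ and the integral is along the unperturbed arc. If $w_j$ is nearest to $W_{s_e}(y)$, that integral equals
$$\rho^{3/2}\int\psi(u)\,\big(W^i_{s_e+\rho u}(y)-w_j^i\big)\,|d\tau/ds|\,du .$$
Its gradient is $\rho^{3/2}\big(|d\tau/ds|\,\nabla W^i_{s_e}+O(\rho)\big)$. By the twist property, these vectors span $\mathbb R^m$ uniformly.

Thus $\xi\mapsto\rho^{-3/2}(y'-y)$ vanishes at $0$ and is $C^1$-close to a linear map with a uniformly invertible $m\times m$ minor. Conditioning on the other variables and changing variables gives the upper bound in (6). Restricting the other variables to a small fixed neighbourhood of $0$ gives the lower bound. ∎

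**One wave.** Choose smooth $\chi_i\ge0$ on $M$, supported where $dw^i|_{TM}\ne0$ and equal to $1$ where $|dw^i|_{TM}|\ge1/(2\sqrt d)$. The covectors $\chi_i\,dw^i$ span each cotangent space of $M$. Fix a height $s_0$ and a cutoff $\psi$ of small support that equals $1$ near $s_0$. For a large constant $\Gamma$, put
$$A=\psi(s)\chi_i(w),\qquad \phi=w^i+\Gamma(s-s_0)^2,\qquad v=\epsilon^{1+b}A\cos(\phi/\epsilon).$$
Subtract from $v$ its mean on each component of $M$. By nonstationary phase, this correction is $O(\epsilon^n)$ in every $C^l$, for every $n$.

For $\Gamma$ large, $\omega:=\partial_\tau\phi$ satisfies $\partial_\tau\omega\ge c$ across the support of $\psi$. On each arc, $\omega$ vanishes once, at a height $s_*=s_0+O(1/\Gamma)$. Let $\phi^*(G,y)$ be the value of $\phi$ there, and let $\nu$ be the value of $\partial_\tau^2\phi$. We claim that
$$y'=y+\epsilon^{1-\theta}\Big(X(y)\sin\big(\phi^*(0,y)/\epsilon+\pi/4\big)+O(\epsilon^\theta)\Big),\tag{10}$$
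where
$$X=-\sqrt{2\pi/\nu}\;\chi_i(W_s)\,\mathsf J\nabla_yW^i_s\big|_{s=s_*}.$$

We have $X_h=-\epsilon^bA\sin(\phi/\epsilon)X_\phi+O(\epsilon^{1+b})$ and $X_\phi\phi=0$. Along the perturbed orbit, therefore,
$$\dot\phi=\omega+O(\epsilon^{1+b}),\qquad \dot\omega=\partial_\tau^2\phi+O(\epsilon^b),$$
and consequently
$$\omega\sin(\phi/\epsilon)=-\epsilon\,\frac{d}{dt}\cos(\phi/\epsilon)+O(\epsilon^{1+b}).\tag{$*$}$$

First we control the phase at resonance. The difference $\phi^*-\phi$ vanishes to second order on $\{\omega=0\}$. Hence $X_\phi\phi^*=X_\phi(\phi^*-\phi)$ is $\omega$ times a smooth function. By $(*)$ and one integration by parts, $\phi^*$ changes by $O(\epsilon^{1+b})$ along the orbit. So at the time $t_*$ when $\omega=0$, we have $\phi=\phi^*(0,y)+O(\epsilon^{1+b})$.

Next,
$$y'-y=-\epsilon^b\int A\,\mathsf J\nabla_y\phi\,\sin(\phi/\epsilon)\,dt+O(\epsilon^{1+b}).$$
On $|t-t_*|\ge\epsilon^b$, the function $\omega$ is monotone and $|\omega|\ge c\epsilon^b$. Integration by parts using $(*)$ bounds this part of the integral by $O(\epsilon^{1-b})=O(\epsilon^{1/2+\theta})$.

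On $|t-t_*|\le\epsilon^b$, the amplitude is constant up to $O(\epsilon^b)$, and
$$\phi=\phi^*(0,y)+\tfrac\nu2(t-t_*)^2+O(\epsilon^{3b}).$$
Dropping these errors changes the integral by $O(\epsilon^{4b-1})=O(\epsilon^{1/2+\theta})$. The remaining Fresnel integral, whose tails are also $O(\epsilon^{1/2+\theta})$, gives (10).

Finally, $\nabla_y\phi^*=\nabla_yW^i_s|_{s=s_*}$ and $W_s$ is a submersion. So $|\nabla_y\phi^*|\ge c$ wherever $X\ne0$.

**Proof of Lemma 6.** Choose $s_1\ne s_2$ in the subinterval. For each $e\in\{1,2\}$ and $i\le d$, take three waves with index $i$ at heights close to $s_e$. Give all $6d$ waves disjoint supports in $s$. By the twist property, their vectors $X_1,\dots,X_{6d}$ form three groups, each of which spans $\mathbb R^m$ uniformly. Put independent scatterers of range $r$ before, between and after the waves.

Write $r'=r^\gamma=\epsilon^{1-\theta}$, so that $\epsilon\ll r\ll r'$ and $r'\epsilon^\theta\ll r$. Let $\vartheta_l\in\mathbb R/2\pi\mathbb Z$ be the argument of the sine in (10) at the $l$-th wave. The label entering the last scatterer is
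$$y+r'\sum_lX_l(y)\sin\vartheta_l+(\text{displacements by the earlier scatterers})+o(r).$$
Discard the indices with $X_l(y)=0$.

For each remaining index, $|\nabla_y\phi_l^*|\ge c$, and the preceding scatterer spreads the label over a ball of radius comparable to $r\gg\epsilon$. Given everything before that scatterer, $\vartheta_l$ therefore has a density between $c$ and $C$. The lower bound survives, with a smaller constant, on the event that the scatterer moves the label by at most $c_1r$, for any fixed $c_1>0$.

For independent uniform phases, $\sum_lX_l(y)\sin\vartheta_l$ has a density bounded below near $0$. The density is also bounded above. Indeed, the arcsine density lies in $L^{3/2}$, so each of the three groups has a density bounded in $L^{3/2}$, and Young's inequality applies.

It follows that the entering label falls in any given ball of radius $Cr$ with probability $O((r/r')^m)$. Taking $c_1$ small, it falls in any ball of radius $cr$ centred within $c'r'$ of $y$ with probability at least $c''(r/r')^m$. Applying (6) to the last scatterer gives (6) with range $r'$. The argument holds for either direction of crossing. The waves have $C^{1,\beta}$ norm $O(\epsilon^{b-\beta})\to0$. ∎

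### D Proof of Lemma 7

Write $\mu^\xi$, $\Phi^\xi_t$ and $Q_\xi$ for the objects associated with $U+K_\xi$.

**Two volume bounds.** Since $d\ge3$, the Morse lemma gives $\int_{|x-x^*|\le r}\delta(U-u)\,dx\le Cr^{d-2}$ near each critical point $x^*$, uniformly in $u$. So the $p$-marginal of $\mu^\xi$ has bounded density. An orbit that meets a cell spends time at least $c\rho$ in the doubled cell. Hence
$$\mu^\xi\{\text{the orbit meets a given cell during }[0,t]\}\le C(1+t)\rho^{d-1}.\tag{11}$$

Let $\mathcal N_r$ be the set where $K(p)$ is within $r$ of a noise level. For a constant $C_0$, let $\mathcal A$ be the set of $z\in\mathcal N_{C_0\rho}$ such that $|\mathcal R(z,t)|\le C_0\eta$ for some $t\le4t_0$. Then
$$\mu^\xi(\mathcal A)\le C\rho\sqrt\eta .\tag{12}$$
To see this, fix $p$. By (T3) and an $\eta$-grid in $t$, the relevant $x$ lie in $O(1/\eta)$ balls of radius $O(\eta)$. Points within $\sqrt\eta$ of a critical point contribute $O(\eta^{(d-2)/2})$ to $\int\delta(U-u)\,dx$. Elsewhere $|\nabla U|\ge c\sqrt\eta$, and each ball contributes $O(\eta^{d-3/2})$. The total is $O(\sqrt\eta)$. Integrating over $p$ gives (12).

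**The renewed path.** Off $\mathcal N_{\sqrt\rho}$, the shells and the measures $\mu^\xi$ do not depend on $\xi$. Call the common restriction $\mu^\circ$. Start a path from $\mu^\circ$. In each *step*, draw a fresh $\xi$ and a duration uniform on $[0,\ell]$, and follow $\Phi^\xi$. Kill the path if a step ends in $\mathcal N_{\sqrt\rho}$. Let $P$ be the resulting operator on $L^2(\mu^\circ)$. We use probabilistic language although $\mu^\circ$ is only a finite measure.

A step preserves any upper bound on the density with respect to $\mu^\circ$. In particular, during each step the law of the state, given that step's $\xi$, is at most $\mu^\xi$. Killing within $n$ steps has probability $O(n\sqrt\rho)$.

A *return* occurs if the surviving path meets one cell at times $t<t'$ that belong to different steps. We show that a return within $n$ steps has probability $O(n^2\sqrt\eta)$.

*Short returns: $t'-t\le4t_0$.* A step ends outside $\mathcal N_{\sqrt\rho}$ between the two visits, so $t'-t\ge c\sqrt\rho$. Hence
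$$|p_{t'}-p_t|\le C\sqrt\rho\,(t'-t).$$
By (T2), the path meets no mixing band during $[t,t']$. By (7), its vector field is then within $O(\eta)$ of the unperturbed one. Gronwall's inequality gives $|\mathcal R(z_t,t'-t)|\le C\eta$. Since $\mathcal R$ is Lipschitz, the path stays in $\mathcal A$ throughout $[t,t+\rho]$, for a suitable $C_0$. By (12) this has probability $O(n\sqrt\eta)$.

*Long returns: $t'-t>4t_0$.* Condition on the path up to the end of the step containing $t$. For the next $3t_0$ units of time, the path stays within $o(1)$ of an unperturbed orbit. So it crosses a whole band, margins included, with label near some $Z_i$.

Unless the path is killed, each noise layer in this band is crossed within a single step, using variables not consulted before. The outgoing label therefore has density at most $C\sigma^{-m}$, by (6). Two consecutive steps then end in the outgoing margin, and the second has an independent uniform duration. At its end, which precedes $t'$, the state has density at most $C\sigma^{-m}$ with respect to $\mu^\circ$. Later steps preserve this bound.

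By (11), each later step meets a given cell with probability $O(\sigma^{-m}\rho^{d-1})$. Also by (11), the expected number of cells met in the step containing $t$ is $O(1)$. Since $\sigma\ge\rho^{1/4}$, long returns have probability
$$O(n^2\sigma^{-m}\rho^{d-1})=O(n^2\rho^{(d-1)/2}).$$

**Comparison with the frozen field.** Give each variable the value it had in the first step that met its cell, and draw the unused variables afresh. No variable influences the path before its cell is met. So the resulting $\xi$ has the original product law, independently of the starting point and the durations. Until a return or killing, the renewed path is the orbit of this single $K_\xi$. Therefore
$$\big|\mathbb E\langle f,Q_\xi^nf\rangle_{\mu^\xi}-\langle f,P^nf\rangle_{\mu^\circ}\big|\le C(n+1)^2\sqrt\eta .$$
Put $u_\rho=\lambda\sum_n(1-\lambda)^nP^nf$. By (8),
$$\mathbb E\,\Psi(U,K_\xi)=\langle f,u_\rho\rangle_{\mu^\circ}+o(1),$$
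uniformly in $U$.

**Decay.** It suffices to show that $\langle f,u_\rho\rangle_{\mu^\circ}\to0$ along any sequence $\rho\to0$, $U_\rho\to U$ in $\mathcal U$. The functions $u_\rho$ are uniformly bounded. Passing to a subsequence, $u_\rho\mu^\circ$ converges weakly to $u\mu$. Here $u$ is bounded and $\mu$ is the Liouville measure of $U+K$.

We have $u_\rho-Pu_\rho=\lambda(f-Pu_\rho)$. Extend $u_\rho$ by zero to $\mathcal N_{\sqrt\rho}$. Invariance of $\mu^\xi$ gives
$$\frac1\ell\int_0^\ell\mathbb E\|u_\rho\circ\Phi^\xi_t-u_\rho\|_{\mu^\xi}^2\,dt=2\langle u_\rho,u_\rho-Pu_\rho\rangle_{\mu^\circ}\le C\lambda .$$
The square root of the integrand is even and subadditive in $t$. Hence
$$\mathbb E\|u_\rho\circ\Phi^\xi_t-u_\rho\|^2_{\mu^\xi}\le C\lambda\qquad\text{for }|t|\le1.\tag{13}$$
Since $\Phi^\xi_t\to\Phi_t$ uniformly, $u$ is invariant under the unperturbed flow.

Consider labels near $Z_i$ in a mixing band. Let $u_\rho^-(y)$ and $u^+_\rho(y)$ be the time averages of $u_\rho$ over the incoming and outgoing margins of the arc $y$. Integrating (13) over $t\in[0,1]$ and applying Jensen's inequality gives
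$$\iint|u_\rho^+(y')-u_\rho^-(y)|^2\,q(y,y')\,dy\,dy'\le C\lambda .$$
If $|e|=c\bar\sigma/2$, the lower bounds (6) for $y$ and $y+e$ hold on a common ball of radius comparable to $\bar\sigma$. So, locally in a chart,
$$\|u^-_\rho(\cdot+e)-u^-_\rho\|_{L^2}\le C\sqrt\lambda=o(|e|).$$
The weak limit of $u_\rho^-$ therefore has zero gradient. Because $u$ is invariant, that limit is $u$, viewed as a function of the label. Thus $u$ is constant near every point whose orbit meets $Z_i$.

By (T1), every point of the shell in $\operatorname{supp}g$ reaches the set $Z_i$ of a mixing band. So $u$ is locally constant there, and $\int u\,L_{ij}g\,d\mu=0$. ∎

### E Proof of Lemma 8

**One target.** Changing one variable affects neither the measure nor the orbits of points that avoid its cell. By (11), it changes $\Psi(U,K_\xi)$ by at most $C\rho^{d-1}/\lambda$. There are $O(\rho^{1-d})$ variables. McDiarmid's inequality [20] states that a function of independent variables with bounded differences $c_j$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_j^2)$. Hence
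$$\mathbb P\big(|\Psi-\mathbb E\Psi|>t\big)\le2\exp\big(-ct^2\lambda^2\rho^{-(d-1)}\big).\tag{14}$$

**Nearby targets.** Put $\Lambda=\rho^{-2/5}$, so that $\|D^2K_\xi\|\le C\Lambda^2$ by (7). In the norm $|x|+\Lambda|p|$, the vector field (1) is $C\Lambda$-Lipschitz. Near the shell, the function $F_t=f\cdot(f\circ\Phi^\xi_t)$ therefore has $C^1$ norm at most $e^{C\Lambda(1+t)}$. Replacing $U$ by $U'$ changes it by at most $e^{C\Lambda(1+t)}\|U-U'\|_{C^2}$.

The measure is also stable. Interpolate linearly from $U$ to a nearby $U'$, and let $H_u$ be the corresponding Hamiltonians. Then
$$\frac{d}{du}\int F\,\delta(H_u)\,dz=-\int\operatorname{div}\Big(F\,(U'-U)\frac{\nabla H_u}{|\nabla H_u|^2}\Big)\delta(H_u)\,dz,$$
which is at most $C\Lambda^2\|F\|_{C^1}\|U-U'\|_{C^1}$ in absolute value.

The terms of $\Psi$ with $n>\lambda^{-2}$ contribute $o(1)$. So for a large constant $C_1$,
$$\|U-U'\|_{C^2}\le e^{-C_1\Lambda\lambda^{-2}}\quad\Longrightarrow\quad\sup_\xi|\Psi(U,K_\xi)-\Psi(U',K_\xi)|=o(1).$$

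**All targets.** By (3), $\mathcal U$ has a net of this accuracy whose size has logarithm at most $C(\Lambda\lambda^{-2})^{d+1}$. For fixed $t$, the ratio of this quantity to the exponent in (14) is at most
$$C\lambda^{-(2d+4)}\rho^{(3d-7)/5}.$$
Since $d\ge3$, it tends to zero by (8). A union bound over the net proves Lemma 8. This completes the proof of Proposition 3, and with it the proof of Theorem 1. ∎
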